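\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Otil}{\widetilde{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Determinant-Preserving Sketches of Gram Matrices\\
with Applications to Counting in Input-Sparsity Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an oblivious linear sketch that preserves determinants of Gram matrices. For any real matrix $A$ and any $k$, it yields with high probability a $(1\pm\delta)$ approximation to the sum of the squares of all $k\times k$ minors of $A$. It uses $\Otil(\nnz(A)+k^{\omega}\delta^{-2})$ exact operations on real numbers, whatever the condition number. This sum is the partition function of a fixed-size determinantal point process, and it equals $\det(A^\top A)$ when $k$ is the number of columns. For constant $\delta$, our time matches up to logarithms the best known time for deciding whether the sum is nonzero. The sketch has $\Otil(k^2\delta^{-2})$ entries and polylogarithmic update time. On large enough matrices, every streaming algorithm needs $\Omega(k^2\delta^{-2})$ bits.

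The sketch does not speed up the counting of spanning trees. For that problem we prove a barrier in a restricted model. Suppose low-degree arithmetic circuits of almost-linear size can estimate the logarithm of the tree count of every graph with constant mean square error. Then batches of $b\times b$ matrices over $\mathbb{F}_2$ can be multiplied, non-uniformly, in $b^{2+o(1)}$ real operations per product.
\end{abstract}

\section{Introduction}

The determinant of a Gram matrix is a counting quantity. For $A\in\mathbb{R}^{m\times n}$, the Cauchy--Binet formula writes $\det(A^\top A)$ as a sum over the bases among the rows of $A$, each weighted by its squared volume. More generally, the $k$-th elementary symmetric polynomial of the eigenvalues of $A^\top A$ is
\[
e_k(A^\top A)=\sum_{|I|=|J|=k}\det(A_{I,J})^2 .
\]
When $A$ is the incidence matrix of a graph, these sums count rooted forests and spanning trees.

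Sparse random sketches solve regression, low-rank approximation and rank testing in time close to the number $\nnz(A)$ of nonzero entries, plus the cost of a small dense problem \cite{CW13,NN13,CKL13}. Their usual guarantees are too weak for determinants. A sketch with $\Otil(n)$ rows changes each eigenvalue by a small constant factor, so it may change the product of the eigenvalues exponentially.

Durfee, Peebles, Peng and Rao \cite{DPPR17} showed that for graph Laplacians these errors largely cancel. They preserve the determinant by sampling about $n^{1.5}$ edges according to accurate leverage scores, and their sampler needs that many edges on the complete graph. This leaves two questions. Can determinants of arbitrary Gram matrices be preserved as cheaply as their spectra? Can spanning trees be counted in almost-linear time?

We answer the first question affirmatively, by using signed sums of rows in place of sampled rows. For the second we give an obstruction that applies to a class of algebraic algorithms.

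\subsection{Our Results}

The input describes a positive semidefinite matrix $H\in\mathbb{R}^{n\times n}$ in one of two formats. In the \emph{Gram format} we receive the nonzero entries of some $A\in\mathbb{R}^{m\times n}$ with $H=A^\top A$, and we set $N=m+n$. In the \emph{direct format} we receive the nonzero entries of $H$, and $N=n$. We write $\nnz$ for the number of entries received. An \emph{update} adds a number to one entry of the input.

Time counts exact operations on real numbers: arithmetic, comparisons and elementary functions. We do not analyze rounding errors. The notation $\Otil$ hides powers of $\log(N/\delta)$, and $\omega$ is any exponent for which $t\times t$ matrices can be multiplied in $O(t^\omega)$ operations. High probability means $1-N^{-c}$ for any desired constant $c$.

\begin{theorem}\label{thm:main}
Let $1\le k\le n$ and $0<\delta<1/2$. In either format there is a random linear sketch, chosen independently of the input, with $\Otil(k^2\delta^{-2})$ entries and $\Otil(1)$ update time. From it one can compute in $\Otil(k^\omega\delta^{-2})$ time a number that with high probability lies in $(1\pm\delta)\,e_k(H)$. The total time is
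\[
\Otil\left(\nnz+k^{\omega}\delta^{-2}\right).
\]
\end{theorem}

Taking $k=n$ approximates $\det(A^\top A)$ in $\Otil(\nnz(A)+n^\omega\delta^{-2})$ time for every $A$. For general $k$, the number $e_k(H)$ normalizes the $k$-determinantal point process with kernel $H$ \cite{KT12}. If $H$ is a Laplacian, it is the total weight of the rooted spanning forests with $k$ edges.

Any multiplicative approximation of $e_k(H)$ decides whether the rank is at least $k$. The best known time for that decision is $\nnz+k^\omega$, up to logarithms \cite{CKL13}. So for constant $\delta$, approximate counting here is as fast as the known algorithms for deciding existence.

The main step evaluates regularized determinants, such as the one in the marginal likelihood of Bayesian linear regression. Its cost depends on the \emph{effective dimension} $\mu(r)=\tr\left(rH(I+rH)^{-1}\right)$.

\begin{theorem}\label{thm:ridge}
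Given $r>0$, $0<\delta<1/2$ and a bound $d\ge\max\{1,\mu(r)\}$, one can compute $\det(I+rH)$ within a factor $1\pm\delta$, with high probability, in $\Otil(\nnz+d^\omega\delta^{-2})$ time.
\end{theorem}

For polynomially bounded integer inputs, each entry of our sketch takes $O(\log(N/\delta))$ bits. Its size is then optimal up to logarithms on large matrices.

\begin{theorem}\label{thm:space}
Let $\delta\le1/10$ and $m,n\ge k^2\delta^{-2}$. An algorithm that makes $O(1)$ passes over a stream of updates to $A$, and outputs $(1\pm\delta)\,e_k(A^\top A)$ with probability $2/3$, needs $\Omega(k^2\delta^{-2})$ bits of memory.
\end{theorem}

Theorem~\ref{thm:main} does not improve the time for counting spanning trees. There $k=n-1$, and algorithms specific to graphs are faster. Our last result shows that fast matrix multiplication is relevant to that problem too. A \emph{polynomial estimator} is a random arithmetic circuit in the edge weights that estimates the logarithm of the tree count. It may be designed with knowledge of the weights up to a factor of two (Definition~\ref{def:est}).

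\begin{theorem}\label{thm:barrier}
Let $0<\gamma\le1/2$ be a constant. Suppose every connected graph with $m$ edges and polynomially bounded integer weights has a polynomial estimator of size $m^{1+o(1)}$, degree $m^{o(1)}$ and error $O(m^{1/2-\gamma})$. Then for some constant $c$, a non-uniform randomized algorithm using real arithmetic and comparisons multiplies $b^c$ pairs of $b\times b$ matrices over $\mathbb{F}_2$ in $b^{2+o(1)}$ operations per pair.
\end{theorem}

For a bilinear algorithm, this conclusion would mean that the exponent of matrix multiplication is $2$ \cite{Sch81}. The theorem does not cover algorithms that branch on the exact weights, as the published algorithms do. It therefore does not settle the second question.

\subsection{Prior Work}

\subsubsection{Sparsification and Sketching}

The analysis in \cite{DPPR17} adapts a second moment calculation of Janson \cite{Jan94}. It relies on negative correlation, which also holds for the bases of a tall real matrix. In that setting it would leave a matrix product of dimensions $n\times n^{1.5}\times n$.

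A subspace embedding of distortion $\delta/n$ preserves the determinant, but the standard constructions then have at least $n^3\delta^{-2}$ rows. The volume-preserving projections of Magen and Zouzias \cite{MZ08}, as used for volume sampling in \cite{DR10}, have dimension at least $k^2\delta^{-2}$. A dense Gaussian sketch with $O(n\delta^{-2})$ rows preserves $\det(A^\top A)$ up to a known factor (see \cite{CLZ15}), but it is as expensive to apply as forming $A^\top A$.

\subsubsection{Determinant Estimation}

For spanning trees, the $\Otil(n^2\delta^{-2})$ bound of \cite{DPPR17} was improved in \cite{CGP+18,LS23,LPY25}. Li and Yang \cite{LY26} recently obtained $\Otil(m+n^{3/2}\delta^{-1})$.

For general kernels, Anari, Liu and Vuong \cite{ALV22} draw a sample from the $k$-determinantal process in $\Otil(k^\omega)$ time after preprocessing. The usual reduction from counting to sampling takes about $k\delta^{-2}$ samples, for a cost of about $k^{\omega+1}\delta^{-2}$.

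Musco et al.\ \cite{MNS+18} reduce triangle detection to estimating determinants with polynomially small error. Theorem~\ref{thm:barrier} also uses the cubic term of the logarithm, but it allows polynomially large error.

\subsubsection{Ideas Taken from Earlier Work}

Traces of products of independent sketches have been used to estimate integer Schatten norms \cite{BCK+18}; see also \cite{LNW14}. Estimating Taylor terms from independent samples is a known way to remove bias in statistics \cite{KL23}. We add hash values and apply a fast transform as in Pagh's compressed matrix multiplication \cite{Pag13}. Lemmas~\ref{lem:nu} and~\ref{lem:tail} are simple forms of results in \cite{CNW16} and \cite{AN13,CEM+15}, respectively. Saddle points have been used to approximate $e_k$ from known eigenvalues \cite{BAT19}.

The new ingredient is an expansion of the determinant around a two-sided sketch. It converges without any condition number assumption, at a sketch size set by the effective dimension.

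\subsection{Organization}

Section~\ref{sec:background} collects the facts we need, and Section~\ref{sec:overview} outlines the argument. Section~\ref{sec:sketch} constructs the sketch and proves Theorem~\ref{thm:ridge}. Section~\ref{sec:coeff} proves Theorem~\ref{thm:main}. Section~\ref{sec:lower} proves Theorems~\ref{thm:space} and~\ref{thm:barrier}.

\section{Background}\label{sec:background}

\subsection{Matrices and Determinants}

We write $\norm{\cdot}$ for the operator norm and $\norm{\cdot}_F$ for the Frobenius norm. The inverse, determinant and characteristic polynomial of a $t\times t$ matrix can be computed in $\Otil(t^\omega)$ time \cite{BH74,KG85}.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H$, and abbreviate $e_k=e_k(H)$. For $r>0$ put
\[
\chi(z)=\det(I+zH)=\sum_{j}e_jz^j,\qquad
p_i=\frac{r\lambda_i}{1+r\lambda_i},\qquad
V(r)=\sum_ip_i(1-p_i).
\]
Then $\mu(r)=\sum_ip_i$. Let $X_r$ be a sum of independent Bernoulli variables with means $p_i$. It has mean $\mu(r)$ and variance $V(r)$, and
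\begin{equation}\label{eq:pb}
\Pr[X_r=j]=\frac{e_jr^j}{\chi(r)},\qquad
\E\,\ee^{\ii\theta X_r}=\frac{\chi(r\ee^{\ii\theta})}{\chi(r)} .
\end{equation}
By Newton's inequalities, its distribution is log-concave.

\begin{fact}\label{fact:ratio}
If $e_j>0$, then $\frac1j\sum_{i\ge j}\lambda_i\le e_j/e_{j-1}\le\sum_{i\ge j}\lambda_i$.
\end{fact}

\begin{proof}
We have $je_j=\sum_{|I|=j-1}\left(\prod_{i\in I}\lambda_i\right)\sum_{i\notin I}\lambda_i$, which gives the lower bound. For the upper bound, remove from each $j$-element set its largest index, which is at least $j$.
\end{proof}

\subsection{Sparse Sketches}

A \emph{sparse sketch} $S$ has $t$ rows, divided into $s$ equal blocks. Within each block, each column has one nonzero entry $\pm1/\sqrt s$, with uniformly random position and sign. The matrix $P=S^\top S$ has unit diagonal. Its entries above the diagonal are pairwise uncorrelated, with mean zero and second moment $1/t$. Hence $\E P=I$, and every fixed complex matrix $Q$ satisfies
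\begin{equation}\label{eq:var}
\E\left|\tr(PQ)-\tr Q\right|^2\le\frac2t\norm{Q}_F^2 .
\end{equation}
Both conclusions also hold for a block diagonal matrix formed from two independent sparse sketches.

\begin{theorem}[Nelson and Nguyen \cite{NN13}]\label{thm:ose}
For $K\ge1$ and $0<\eta,\xi<1/2$, there are $s\le\poly(\log(K/\xi)/\eta)$ and $2K\le t\le K\poly(\log(K/\xi)/\eta)$ with the following property. For every fixed real $U$ with at most $2K$ orthonormal columns, $\norm{U^\top(P-I)U}\le\eta$ with probability at least $1-\xi$. It suffices that the positions and the signs are $O(\log(K/\xi))$-wise independent.
\end{theorem}

We say that such an $S$ has parameters $(K,\eta,\xi)$. The moment identities above need only $4$-wise independence. So in our uses $S$ is stored, and any of its columns is generated, in polylogarithmic space and time. Define
\[
\nu(B)^2=\norm{B}^2+\norm{B}_F^2/K .
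\]

\begin{lemma}\label{lem:nu}
Fix a complex matrix $B$ with at most $N$ rows. With probability at least $1-N\xi$,
\[
\norm{SB}_F^2=(1\pm\eta)\norm{B}_F^2\qquad\text{and}\qquad\norm{SB}^2\le(1+\eta)\,\nu(B)^2 .
\]
In that case the stacked matrix $W=\binom{S}{I}$ satisfies $\nu(WB)\le2\nu(B)$.
\end{lemma}

\begin{proof}
Split the singular value decomposition into groups of $K$ consecutive singular values, $B=\sum_gB_g$. The column space of $B_g$ lies in the complex span of at most $2K$ real vectors. By a union bound, $S$ preserves squared lengths in all these spaces within $1\pm\eta$.

Now $SBB^*S^\top=\sum_gSB_gB_g^*S^\top$. Taking traces gives the first claim. Taking norms gives the second, because $\norm{B_{g+1}}^2\le\norm{B_g}_F^2/K$. Finally, $\nu(WB)^2\le\nu(B)^2+\nu(SB)^2\le(3+2\eta)\nu(B)^2$.
\end{proof}

\section{Sketch of the Results}\label{sec:overview}

This section is informal, and the proofs do not depend on it.

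\subsection{Removing the Bias}

Suppose first that $A$ is tall and has full column rank. Take independent sketches $S_0,S_1,\ldots$ with $t=\Otil(n)$ rows, and let $H_a=(S_aA)^\top S_aA$. The matrix $H_0$ approximates $H$ spectrally, so
\[
\log\det H=\log\det H_0-\sum_{j\ge1}\frac1j\tr\left((I-H_0^{-1}H)^j\right).
\]
In the $j$-th term we replace the $j$ occurrences of $H$ by $H_1,\ldots,H_j$. This does not change the expectation.

The result is affine in each $S_a^\top S_a$, with a coefficient matrix of rank at most $n$ and bounded norm. By \eqref{eq:var}, its variance is $O(n/t)$. Sampling $t$ rows by constant-factor leverage scores would instead give variance about $n^2/t$. The difference arises because the diagonal of $S_a^\top S_a$ is deterministic.

\subsection{From Tall Matrices to All Matrices}

When $k$ is much smaller than $n$, we must sketch both sides of $A$. We write $\chi(z)=\det(I+M)$ with $M$ linear in the input, and expand $P\mapsto\log\det(I+MP)$ around one sketch. The individual factors in this expansion need not have small norm. We show that their products decay anyway, by treating large and small singular values separately.

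Averaging $\delta^{-2}$ estimates improves the accuracy. We generate uncorrelated estimates by a Walsh--Hadamard transform, so the update time stays polylogarithmic. Finally, we recover $e_k$ from polylogarithmically many values of $\chi$ on a suitable circle.

\section{Determinant-Preserving Sketches}\label{sec:sketch}

This section proves the following statement. Theorem~\ref{thm:ridge} is the case $\theta=0$.

\begin{theorem}\label{thm:eval}
Let $d\ge1$, $0<\delta<1/2$ and $1\le\kappa\le\poly\log(N/\delta)$. There is a random linear sketch with $\Otil(d^2\delta^{-2})$ entries and $\Otil(1)$ update time such that the following holds. Fix an input and a number $z=r\ee^{\ii\theta}$ with
\[
r>0,\qquad\mu(r)\le d,\qquad|\theta|<\pi,\qquad\cos(\theta/2)\ge1/\kappa .
\]
From the sketch and $z$ one can compute, in $\Otil(d^\omega\delta^{-2})$ time, a number $\widetilde\chi$ that with high probability satisfies $|\widetilde\chi-\chi(z)|\le\delta|\chi(z)|$.
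\end{theorem}

Since $\mu(r)\le N$, we may assume $d\le N$. With $c_0$ a large constant, set
\[
\eta=(120\kappa)^{-2},\qquad K=\lceil128\kappa^2d/\eta^2\rceil,\qquad q=\lceil\log_4(8N/\delta)\rceil,\qquad\xi=(\kappa N/\delta)^{-c_0q}.
\]
All sparse sketches in this section are independent and have parameters $(K,\eta,\xi)$. Thus $t=\Otil(d)$ and $s=\Otil(1)$.

In the direct format, let $M=zH$ and let $S_0,\ldots,S_q$ be sparse sketches. In the Gram format, let
\[
M=\sqrt z\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix},\qquad
S_a=\begin{pmatrix}S_a'&0\\0&S_a''\end{pmatrix}\quad(0\le a\le q),
\]
where $S_a'$ and $S_a''$ are sparse sketches with $m$ and $n$ columns. In both formats $\det(I+M)=\chi(z)$. Define
\[
P_a=S_a^\top S_a,\qquad E_a=P_a-I,\qquad W_a=\binom{S_a}{I},\qquad G=(I+M)^{-1}M .
\]
We use $J$ for any matrix of the form $\diag(I,-I)$. For example, $E_a=W_a^\top JW_a$.

\subsection{Large and Small Singular Values}

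For $\lambda\ge0$, the real part of $\ee^{-\ii\theta/2}(1+z\lambda)$ is $\cos(\theta/2)(1+r\lambda)$. Hence $|1+z\lambda|\ge(1+r\lambda)/\kappa$, and $G$ is well defined. It also follows that
\[
\alpha_i=\frac{z\lambda_i}{1+z\lambda_i}\quad\text{and}\quad\alpha_i'=\frac{\sqrt z\sqrt{\lambda_i}}{1+z\lambda_i}
\qquad\text{satisfy}\qquad|\alpha_i|\le\kappa p_i,\quad|\alpha_i'|\le\kappa\sqrt{p_i}.
\]
In the Gram format, let $A=\sum_i\sqrt{\lambda_i}\,u_iv_i^\top$ be the singular value decomposition. Inverting $2\times2$ blocks gives
\[
G=\sum_i\begin{pmatrix}\alpha_iu_iu_i^\top&\alpha_i'u_iv_i^\top\\-\alpha_i'v_iu_i^\top&\alpha_iv_iv_i^\top\end{pmatrix}.
\]
In the direct format, $G=\sum_i\alpha_iv_iv_i^\top$, where the $v_i$ are the eigenvectors of $H$.

Separating the terms with $i\le K$ from the others, we write
\[
G=UCU^\top+R .
\]
Here $U$ is real and has at most $2K$ orthonormal columns. It is block diagonal in the Gram format. The bounds above give
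\[
\norm{C}\le2\kappa,\qquad\norm{R}_F^2\le4\kappa^2d\le\eta^2t .
\]
We call $(S_0,\ldots,S_q)$ \emph{good} if
\begin{equation}\label{eq:good}
\norm{U^\top E_aU}\le\eta\quad\text{and}\quad\norm{W_aRW_b^\top}\le\eta\qquad\text{for all }0\le a,b\le q .
\end{equation}

\begin{lemma}\label{lem:good}
The sketches are good with probability $1-O(q^2N\xi)$.
\end{lemma}

\begin{proof}
The first condition is Theorem~\ref{thm:ose}, applied to each block of $U$. For the second, note that $p_i\le d/K$ for $i>K$.

A diagonal block of $R$ has the form $FDF^\top$. Here $D$ is diagonal with $\norm{D}\le\kappa$, and the columns of $F$ are the singular vectors with $i>K$, scaled by $\sqrt{p_i}$. We have $\nu(F)^2\le2d/K$. Apply Lemma~\ref{lem:nu} to $F$, once for each side. The corresponding block of $W_aRW_b^\top$ then has norm at most $8\kappa d/K\le4\kappa\sqrt{2d/K}$. This step does not need the two sides to be independent. It is the only step in the direct format.

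An off-diagonal block $B$ of $R$ has $\nu(B)^2\le2\kappa^2d/K$. The sketches on its two sides are independent, even when $a=b$. We can therefore apply Lemma~\ref{lem:nu} on the left, condition on the outcome, and apply it on the right. This again gives the bound $4\kappa\sqrt{2d/K}$.

Altogether $\norm{W_aRW_b^\top}\le8\kappa\sqrt{2d/K}\le\eta$.
\end{proof}

\subsection{Products of Sketching Errors}

\begin{lemma}\label{lem:word}
Suppose the sketches are good. For all $j\ge0$ and all $a_1,\ldots,a_j$, the matrix $Q=GE_{a_1}G\cdots E_{a_j}G$ satisfies
\[
\norm{Q}\le12\kappa\,10^{-j},\qquad\norm{Q}_F\le12\kappa\sqrt{3t}\;10^{-j}.
\]
\end{lemma}

\begin{proof}
Replace each $G$ by $UCU^\top+R$ and expand into $2^{j+1}$ terms. In a given term, call each $UCU^\top$ a head and each $R$ a tail. Whenever an $E_a$ is next to a tail, write it as $W_a^\top JW_a$ and cut the product at $J$.

Each tail becomes a factor $W_aRW_b^\top$, of norm at most $\eta$. Each maximal run of $h$ heads becomes a factor
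\[
W_aU\,C\,(U^\top E_{b_1}U)\,C\cdots(U^\top E_{b_{h-1}}U)\,C\,U^\top W_b^\top .
\]
Its norm is at most $3(2\kappa)^h\eta^{h-1}$, because $\norm{W_aU}^2\le2+\eta$. At either end of the term a factor $W$ is absent. This only passes to a submatrix, so the same bounds hold there.

There are at most $(j+2)/2$ runs of heads, so the total power of $\eta$ is at least $j/2$. The term therefore has norm at most $(6\kappa)^{j+1}\eta^{j/2}$. Summing over the terms gives the first bound, since $12\kappa\sqrt\eta=1/10$.

For the second bound, a term that contains a head has rank at most $2K\le t$. The term without heads begins with the factor $R$ if $j=0$, and with $RW_{a_1}^\top=(RS_{a_1}^\top\;\;R)$ otherwise. As $S_{a_1}$ has at most $2t$ rows, this factor has squared Frobenius norm at most $2t\eta^2+\norm{R}_F^2\le3t\eta^2$. In both cases the Frobenius norm of the term is at most $\sqrt{3t}$ times our bound on its operator norm.
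\end{proof}

\begin{lemma}\label{lem:series}
Suppose the sketches are good. Then $I+MP_0$ is invertible, and $G_0=(I+MP_0)^{-1}M$ has the following properties.
\begin{enumerate}
\item Let $j\ge0$, and let each of $D_1,\ldots,D_j$ be $E_0$ or some $P_0-P_a$. Then $Q=G_0D_1G_0\cdots D_jG_0$ satisfies $\norm{Q}\le14\kappa\,4^{-j}$ and $\norm{Q}_F\le24\kappa\sqrt t\,4^{-j}$.
\item We have $\chi(z)=\det(I+S_0MS_0^\top)\,\ee^{-y}$, where $y=\sum_{j\ge1}\frac1j\tr\left((G_0E_0)^j\right)$. The terms with $j>q$ contribute at most $\delta/8$ in absolute value.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $I+MP_0=(I+M)(I+GE_0)$. By Lemma~\ref{lem:word}, the powers of $GE_0$ decay geometrically. So $I+MP_0$ is invertible, and
\[
G_0=(I+GE_0)^{-1}G=\sum_{i\ge0}(-GE_0)^iG .
\]
Substitute this series and $P_0-P_a=E_0-E_a$ into $Q$, and apply Lemma~\ref{lem:word} to each resulting product. The powers of $1/10$ sum to at most $(2/10)^j(10/9)^{j+1}\le\frac{10}9\,4^{-j}$. This proves the first part.

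In particular, $G_0E_0$ has spectral radius at most $1/4$. Thus $\det(I-G_0E_0)=\ee^{-y}$, and the terms with $j>q$ contribute at most $N4^{-q}\le\delta/8$. The second part now follows from $I+M=(I+MP_0)(I-G_0E_0)$ and $\det(I+MP_0)=\det(I+S_0MS_0^\top)$.
\end{proof}

\subsection{The Estimator and Its Variance}

We estimate $y$ by
\begin{equation}\label{eq:Y}
Y=\sum_{j=1}^q\frac1j\tr\Big(G_0(P_0-P_1)\,G_0(P_0-P_2)\cdots G_0(P_0-P_j)\Big).
\end{equation}
Call $S_0$ \emph{favorable} if, conditioned on it, the sketches fail to be good with probability at most $q^{-3}N^{-1}(14\kappa N)^{-2q}$. A favorable $S_0$ belongs to at least one good tuple. So all conclusions of Lemma~\ref{lem:series} that involve only $S_0$ hold for it.

\begin{lemma}\label{lem:moments}
Conditioned on a favorable $S_0$, we have $|\E Y-y|\le\delta/8$ and $\E|Y-\E Y|^2=O(\kappa^2)$.
\end{lemma}

\begin{proof}
The matrices $D_a=P_0-P_a$ are independent with mean $E_0$. Hence $\E Y$ is the sum of the first $q$ terms of $y$.

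As a function of $P_a$, the estimator is a constant minus $\tr(P_aQ_a)$, where
\[
Q_a=\sum_{j=a}^q\frac1j\,(G_0D_{a+1})\cdots(G_0D_j)\,(G_0D_1)\cdots(G_0D_{a-1})\,G_0
\]
does not depend on $P_a$. The Efron--Stein inequality and \eqref{eq:var} give
\[
\E|Y-\E Y|^2\le\frac2t\sum_{a=1}^q\E\norm{Q_a}_F^2 .
\]
If the sketches are good, Lemma~\ref{lem:series} gives $\norm{Q_a}_F\le32\kappa\sqrt t\,4^{1-a}$. This case contributes $O(\kappa^2)$.

In every case $\norm{G_0}\le14\kappa$. Also $\norm{D_a}\le N$, since $P_0$ and $P_a$ are positive semidefinite with trace $N$. Therefore $\norm{Q_a}_F\le q\sqrt N(14\kappa N)^q$ always. As $S_0$ is favorable, the sketches that are not good contribute at most $2$.
\end{proof}

\begin{lemma}\label{lem:compute}
Let $Z_{ab}=S_a'A(S_b'')^\top$ in the Gram format, and $Z_{ab}=S_aHS_b^\top$ in the direct format. Given $z$ and all $Z_{ab}$, one can compute $\det(I+S_0MS_0^\top)$ and $Y$ in $\Otil(t^\omega)$ time.
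\end{lemma}

\begin{proof}
The matrices $M_{ab}=S_aMS_b^\top$ can be read off from $z$, $Z_{ab}$ and $Z_{ba}$. The Woodbury identity gives
\[
S_aG_0S_b^\top=M_{ab}-M_{a0}(I+M_{00})^{-1}M_{0b}.
\]
With $\bar S_a=\binom{S_0}{S_a}$ we have $P_0-P_a=\bar S_a^\top J\bar S_a$. So the $j$-th trace in \eqref{eq:Y} equals
\[
\tr\Big((\bar S_jG_0\bar S_1^\top)J\,(\bar S_1G_0\bar S_2^\top)J\cdots(\bar S_{j-1}G_0\bar S_j^\top)J\Big).
\]
Every factor is known and has dimension at most $4t$.
\end{proof}

\subsection{Many Estimates from One Update}

Choose $\ell$ with $2^\ell=\Theta(\kappa^2\delta^{-2})$, where the hidden constant is large. For $1\le a\le q$, independently pick a pairwise independent uniform hash function $h_a:[N]\to\mathbb{F}_2^\ell$. Let $h_0\equiv0$. For $\beta\in\mathbb{F}_2^\ell$ define
\[
S_a^\beta=S_a\cdot\diag\left((-1)^{\langle\beta,h_a(i)\rangle}\right)_{i\in[N]} .
\]
Let $P_a^\beta$, $Z_{ab}^\beta$ and $Y^\beta$ be the objects defined above, built from these sketches. Note that $S_0^\beta=S_0$.

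Multiplying by a fixed diagonal sign matrix preserves \eqref{eq:var} and Theorem~\ref{thm:ose}. So the preceding lemmas hold for each $\beta$. Lemma~\ref{lem:good}, Markov's inequality and the choice of $\xi$ show that, with high probability, $S_0$ is favorable for all $\beta$ at once. We condition on such an $S_0$.

\begin{lemma}\label{lem:uncorr}
For $\beta\ne\beta'$, the estimates $Y^\beta$ and $Y^{\beta'}$ are uncorrelated.
\end{lemma}

\begin{proof}
Fix $a\ge1$. We claim that every entry of $P_a^\beta$ is uncorrelated with every entry of $P_a^{\beta'}$. The diagonal entries are constant. Entries for different pairs $\{i,j\}$ are uncorrelated because this holds in $P_a$. For the same pair $i\ne j$, the covariance is
\[
\E\left[(P_a)_{ij}^2\right]\cdot\E\left[(-1)^{\langle\beta+\beta',\,h_a(i)+h_a(j)\rangle}\right]=0 .
\]
Each monomial of $Y^\beta$ contains at most one entry of $P_a^\beta$ for each $a$, and different values of $a$ are independent. Hence $\E[Y^\beta\overline{Y^{\beta'}}]=\E Y^\beta\cdot\overline{\E Y^{\beta'}}$.
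\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eval}]
For all $0\le a,b\le q$ and $g\in\mathbb{F}_2^\ell$, we store a $t\times t$ table $Z_{ab}[g]$. In the Gram format, an update of $A_{ij}$ by $x$ adds
\[
x\,(S_a')_{\cdot i}\,(S_b'')_{\cdot j}^\top\qquad\text{to}\qquad Z_{ab}\big[h_a(i)+h_b(m+j)\big]
\]
for all $a,b$. In the direct format, it adds $x\,(S_a)_{\cdot i}(S_b)_{\cdot j}^\top$ to $Z_{ab}[h_a(i)+h_b(j)]$. An update changes $(q+1)^2s^2=\Otil(1)$ numbers. The tables hold $\Otil(d^2\delta^{-2})$ numbers and do not depend on $z$.

By construction, $Z_{ab}^\beta=\sum_g(-1)^{\langle\beta,g\rangle}Z_{ab}[g]$. Fast Walsh--Hadamard transforms produce all these matrices in $\Otil(t^22^\ell)$ time. Lemma~\ref{lem:compute} then gives all $Y^\beta$ in $\Otil(d^\omega\delta^{-2})$ time.

By Lemmas~\ref{lem:moments} and~\ref{lem:uncorr}, the average of the $Y^\beta$ has variance at most $\delta^2/1000$. So it is within $\delta/8$ of $\E Y$ with probability at least $0.9$. We keep $O(\log N)$ copies of the construction that share $S_0$ and are otherwise independent. Let $\widetilde y$ be formed from the medians of the real and imaginary parts of their averages.

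With high probability, $|\widetilde y-y|\le(1+\sqrt2)\delta/8$. We output $\widetilde\chi=\det(I+S_0MS_0^\top)\,\ee^{-\widetilde y}$. By Lemma~\ref{lem:series}, its relative error is $|\ee^{y-\widetilde y}-1|\le\delta$.
\end{proof}

\section{Approximating Sums of Squared Minors}\label{sec:coeff}

We now recover $e_k$ from values of $\chi$. Let $L=\lceil c_1\log(2k/\delta)\rceil$ and $\epsilon=\delta/(c_2L)$, for large constants $c_1$ and $c_2$. We make $O(L^2)$ calls to Theorem~\ref{thm:eval}, with accuracy $\epsilon$, $d=350k$ and $\kappa=4L^2$. Each call uses its own independent copy of the sketch, so its argument may depend on earlier answers. We assume below that all calls succeed.

\subsection{Finding the Scale}

Let $\tau=\sum_{i\ge k}\lambda_i$. This is zero exactly when $e_k=0$.

\begin{lemma}\label{lem:tail}
There is a linear sketch with $\Otil(k^2)$ entries and $\Otil(1)$ update time from which one can compute, in $\Otil(k^\omega)$ time, a number $\widehat\tau$ that lies in $[\tau/32,\,4\tau]$ with high probability.
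\end{lemma}

\begin{proof}
For a real matrix $B$, let $\tau(B)$ be its squared Frobenius distance from the matrices of rank less than $k$. Let $S$ have parameters $K=20k$, $\eta=1/4$ and $\xi=1/\poly(N)$. We claim that with high probability
\[
\tfrac14\tau(B)\le\tau(SB)\le\tfrac54\tau(B).
\]
For the upper bound, apply Lemma~\ref{lem:nu} to the residual of the best approximation of $B$.

For the lower bound, write $B=B'+B''$, where $B'$ contains the top $K$ singular values. Then $\tau(B)=\tau(B')+\norm{B''}_F^2$. Each of $SB'$ and $SB''$ is $SB$ times an orthogonal projection, so $\tau(SB)\ge\max\{\tau(SB'),\tau(SB'')\}$.

If $\tau(B')\ge\tau(B)/2$, then Theorem~\ref{thm:ose} gives $\tau(SB')\ge\frac38\tau(B)$. Otherwise $\norm{B''}_F^2\ge\tau(B)/2$ and $\norm{B''}^2\le\tau(B)/(38k)$. Then $\nu(B'')^2\le\tau(B)/(10k)$, and Lemma~\ref{lem:nu} gives
\[
\tau(SB'')\ge\norm{SB''}_F^2-k\norm{SB''}^2\ge\tfrac38\tau(B)-\tfrac18\tau(B).
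\]
This proves the claim.

In the direct format we store $\widehat H=SHS^\top$ and use the claim with $B=H^{1/2}$. In the Gram format we store $Z=S'A(S'')^\top$, use the claim on each side in turn, and put $\widehat H=ZZ^\top$. In both cases the eigenvalues of $\widehat H$ satisfy $\sum_{i\ge k}\widehat\lambda_i\in[\tau/16,\,2\tau]$.

It remains to find each $\widehat\lambda_j$ within a factor $2$. Compute the characteristic polynomial of $\widehat H^u$ for $u=\lceil\log_2t\rceil$. If $e_j(\widehat H^u)=0$, then $\widehat\lambda_j=0$. Otherwise Fact~\ref{fact:ratio} shows that $e_j(\widehat H^u)/e_{j-1}(\widehat H^u)$ is within a factor $t$ of $\widehat\lambda_j^u$, and we take its $u$-th root.
\end{proof}

If $\widehat\tau=0$, we output $0$. Otherwise let $r^\star=e_{k-1}/e_k$. Fact~\ref{fact:ratio} gives $1/\tau\le r^\star\le k/\tau$. So $x^\star=\log r^\star$ lies in the known interval
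\[
\mathcal I=\left[\log\frac1{32\widehat\tau},\ \log\frac{4k}{\widehat\tau}\right].
\]
Whenever $\log r$ is within distance $1$ of $\mathcal I$, we have $\mu(r)\le k+r\tau\le350k$. Theorem~\ref{thm:eval} therefore applies at all these radii.

\subsection{Finding the Radius}

\begin{lemma}\label{lem:radius}
With $O(L)$ calls one can find $r$ with $\log r\in\mathcal I$, and a number $\sigma>0$, such that
\[
1+V(r)\le\sigma^2\le9(1+V(r))\qquad\text{and}\qquad\Pr[X_r=k]=\Omega(1/\sigma).
\]
\end{lemma}

\begin{proof}
Let $f(x)=\log\chi(\ee^x)-kx$. Differentiation gives $f'(x)=\mu(\ee^x)-k$ and $f''(x)=V(\ee^x)$, as well as $|f'''|\le f''$. So $f$ is convex, and $f''$ changes by a factor of at most $\ee$ over a unit interval. One call evaluates $f$ within $2\epsilon$.

\emph{The search.} Run ternary search on $\mathcal I$. In each round, evaluate $f$ at the two trisection points, and discard the outer third next to the larger estimate. By convexity, this raises the minimum of $f$ over the interval by at most $4\epsilon$. After $O(L)$ rounds the interval has length at most $1/(700k)$. Since $|f'|\le350k$ on $\mathcal I$, any remaining point $x$ has
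\[
f(x)\le f(x^\star)+1 .
\]
Put $r=\ee^x$. The second difference $f(x+1)-2f(x)+f(x-1)$ lies between $V(r)/\ee$ and $\ee V(r)$. Estimate it within $1$, add $2$, and multiply by $\ee$. The result is a valid $\sigma^2$.

\emph{The probability.} Write $V^\star=V(r^\star)$. By \eqref{eq:pb}, the variable $X_{r^\star}$ takes the values $k-1$ and $k$ with equal probability. By log-concavity, $k$ is a most likely value. Chebyshev's inequality places mass $3/4$ on at most $4\sqrt{V^\star}+1$ integers. Hence
\[
\Pr[X_{r^\star}=k]\ge\frac1{6\sqrt{1+V^\star}},\qquad
f'(x^\star)^2\le\frac{V^\star}{\Pr[X_{r^\star}=k]}\le6(1+V^\star)^{3/2}.
\]
Also $\Pr[X_r=k]=e_k\,\ee^{-f(x)}\ge\Pr[X_{r^\star}=k]/\ee$. So it suffices to show $V^\star=O(1+V(r))$.

If $|x-x^\star|\le1$, then $V^\star\le\ee V(r)$. Otherwise let $x'$ be the point between them at distance $1$ from $x^\star$. Convexity and Taylor's theorem give
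\[
1\ge f(x')-f(x^\star)\ge\frac{V^\star}{2\ee}-\sqrt6\,(1+V^\star)^{3/4},
\]
which forces $V^\star=O(1)$.
\end{proof}

\subsection{Extracting the Coefficient}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $r$ and $\sigma$ from Lemma~\ref{lem:radius}. Abbreviate $X=X_r$, $\mu=\mu(r)$, $V=V(r)$ and $\pi_k=\Pr[X=k]$. Since $V\le\mu=O(k)$, we have $\pi_k=\Omega(k^{-1/2})$.

Choose an odd integer $T\in[\sigma L,\,2\sigma L]$. For $|j|<T/2$ put $\theta_j=2\pi j/T$ and $z_j=r\ee^{\ii\theta_j}$. By \eqref{eq:pb},
\begin{equation}\label{eq:dft}
\frac1T\sum_{|j|<T/2}z_j^{-k}\chi(z_j)=\frac{\chi(r)}{r^k}\Pr[X\equiv k\bmod T],
\qquad\text{where}\quad\frac{\chi(r)}{r^k}=\frac{e_k}{\pi_k}.
\end{equation}
The algorithm keeps the terms on the left with $|j|\le L^2$. It estimates each of them by Theorem~\ref{thm:eval} and outputs the real part of the resulting sum.

These calls are permitted. If $T\le4L^2$, then $|\theta_j|\le\pi-\pi/T$ because $T$ is odd, so $\cos(\theta_j/2)\ge1/T\ge1/\kappa$. If $T>4L^2$, every angle kept has $|\theta_j|\le\pi/2$. There are three sources of error.

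\emph{Other values congruent to $k$.} We have $V\le T^2/L^2$ and $T\ge L$. Bernstein's inequality gives
\[
\Pr\left[|X-\mu|\ge T/2\right]\le2\exp\left(-\frac{T^2/8}{V+T/6}\right)\le2\ee^{-L/8}\le\frac{\delta\pi_k}4 .
\]
This is less than $\pi_k$, so $|k-\mu|<T/2$. Every other integer congruent to $k$ is then farther than $T/2$ from $\mu$. Thus the right side of \eqref{eq:dft} lies between $e_k$ and $(1+\delta/4)e_k$.

\emph{Discarded terms.} For $|\theta|\le\pi$,
\[
\frac{|\chi(r\ee^{\ii\theta})|}{\chi(r)}=\prod_i\left(1-4p_i(1-p_i)\sin^2\tfrac\theta2\right)^{1/2}\le\exp\left(-2V\theta^2/\pi^2\right).
\]
If any term is discarded, then $T>2L^2$. It follows that $\sigma>L$ and $V\ge\sigma^2/10$. Each discarded angle has $|\theta_j|\ge\pi L/\sigma$. So these terms contribute at most $\ee^{-L^2/5}e_k/\pi_k\le\delta e_k/4$ in total.

\emph{Estimation.} Since $|\chi(z_j)|\le\chi(r)$, the errors of the calls contribute at most
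\[
\frac{2L^2+1}T\cdot\epsilon\cdot\frac{e_k}{\pi_k}\le\frac{3L\epsilon}{\sigma\pi_k}\,e_k=O(L\epsilon)\,e_k\le\frac{\delta e_k}4 .
\]

The output therefore lies in $(1\pm\delta)e_k$. The full sketch consists of the one from Lemma~\ref{lem:tail} and $O(L^2)$ copies of the one from Theorem~\ref{thm:eval}. This gives the stated size and running times.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{The Size of the Sketch}

\begin{proof}[Proof of Theorem~\ref{thm:space}]
In the gap Hamming problem, two players hold $x,y\in\{0,1\}^u$. They must decide whether the Hamming distance $w$ is at least $u/2+\sqrt u$ or at most $u/2-\sqrt u$. Every bounded-error protocol uses $\Omega(u)$ bits \cite{CR12}.

Take $u=\lfloor k^2\delta^{-2}\rfloor$, so that $u/2-\sqrt u\ge k$. The players stream $A=\diag(x-y)$, padded with zeros. Then $e_k(A^\top A)=\binom wk$. Its values in the two cases differ by a factor of at least
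\[
\left(1+4/\sqrt u\right)^k\ge1+4\delta>\frac{1+\delta}{1-\delta}.
\]
So exchanging the memory of the algorithm $O(1)$ times solves the problem.
\end{proof}

\subsection{A Barrier for Counting Spanning Trees}

\begin{definition}\label{def:est}
Consider a connected graph with positive edge weights $w^0$. Let $\mathcal T(w)$ be the total weight of its spanning trees under weights $w$. A \emph{polynomial estimator} is a distribution over circuits with gates $+,-,\times$ and real constants, each computing a polynomial $F(w)$. Its \emph{size} and \emph{degree} are the largest circuit size and polynomial degree that occur. It has \emph{error} $\Delta$ if
\[
\E\left(F(w)-\log\mathcal T(w)\right)^2\le\Delta^2\qquad\text{whenever } w^0/2\le w\le2w^0 .
\]
\end{definition}

The distribution may depend on the graph and on $w^0$ in any way. The model thus allows preconditioners and sampling probabilities computed from $w^0$, random probe vectors, truncated power series and fast matrix multiplication. The proof below spreads the error of an estimator over many small independent instances, and then differentiates.

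\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Let $c=\lceil7/\gamma\rceil$. Let $\Gamma$ be the disjoint union of $b^c$ complete tripartite graphs with parts of size $b$. It has $n'=3b^{c+1}$ vertices and $m=3b^{c+2}$ edges. For edge weights $x\in[1/2,3/2]^m$, let $X$ be the weighted adjacency matrix, so that $\norm{X}\le3b$. The total weight of the triangles is $\Phi(x)=\tr(X^3)/6$.

\emph{From trees to triangles.} Put $\lambda=6b^2$ and $h=c+6$. For $1\le i\le h$, add a root to $\Gamma$ and join it to each vertex $v$ with weight $i\lambda-\sum_{e\ni v}x_e$. All weights of this graph are within a factor $2$ of their values at the all-ones vector $x$. By the matrix-tree theorem, its tree weight $\mathcal T_i$ satisfies
\[
n'\log(i\lambda)-\log\mathcal T_i=-\log\det\left(I-\frac X{i\lambda}\right)=\sum_{j\ge1}\frac{\tr(X^j)}{j\,(i\lambda)^j}.
\]
Solve a Vandermonde system to obtain constants $a_1,\ldots,a_h$ such that $\sum_ia_i\,i^{-j}$ is $1$ for $j=3$ and $0$ for all other $1\le j\le h$. Then
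\[
\frac{\lambda^3}2\sum_ia_i\left(n'\log(i\lambda)-\log\mathcal T_i\right)=\Phi(x)+O\left(\lambda^3n'b^{-h-1}\right)=\Phi(x)+O(1).
\]
Substitute the assumed estimators for the $\log\mathcal T_i$. This gives a random polynomial $F(x)$ with circuit size $m^{1+o(1)}$ and degree at most $D$, where $3\le D\le m^{o(1)}$. For every $x\in[1/2,3/2]^m$, the difference $\mathcal E=F-\Phi$ satisfies
\[
\E\,\mathcal E(x)^2\le\Delta^2,\qquad\text{where }\Delta=O\left(b^6m^{1/2-\gamma}\right).
\]

\emph{From values to gradients.} Fix $x\in[3/4,5/4]^m$ and $v\in\{\pm1\}^m$. The map $u\mapsto\mathcal E(x+uv/4)$ is a polynomial of degree at most $D$ with values in the Hilbert space of square-integrable random variables. Its norm is at most $\Delta$ on $[-1,1]$.

Apply Bernstein's inequality for polynomials to its inner product with each unit vector. This shows that its derivative at $0$ has norm at most $D\Delta$. Averaging over $v$ gives
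\[
\E\norm{\nabla F(x)-\nabla\Phi(x)}_2^2\le16D^2\Delta^2=b^{12}m^{1-2\gamma+o(1)}=o(m).
\]
By the theorem of Baur and Strassen \cite{BS83}, all partial derivatives of a circuit can be computed by a circuit that is larger by only a constant factor. So $\nabla F$ costs $m^{1+o(1)}$ operations.

\emph{From gradients to products.} Assign one pair $(P,Q)$ of zero-one matrices to each component of $\Gamma$. Use the weights $1+P_{il}/4$ between the first and second parts, $1+Q_{lj}/4$ between the second and third, and $1$ between the first and third.

The derivative of $\Phi$ with respect to an edge $(i,j)$ of the last kind is $(PQ)_{ij}/16$, plus a quantity known from the row sums of $P$ and the column sums of $Q$. If the error in this coordinate is below $1/32$, then $O(\log b)$ comparisons recover the integer $(PQ)_{ij}$. By the gradient bound, the expected fraction of wrong entries is $o(1)$.

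\emph{Correcting the errors.} We use random self-reduction, as in \cite{BLR93}. Write each input matrix as a sum over $\mathbb{F}_2$ of two matrices, each uniformly distributed. This gives four batches of products, and each batch is uniformly distributed.

In each batch, randomly permute the pairs, the rows of the left factors and the columns of the right factors. A given output entry then occupies a uniformly random position, independent of the input to the circuit. So it is wrong with probability $o(1)$. A majority vote over $O(\log b)$ repetitions makes all entries correct with high probability. The total cost is $m^{1+o(1)}=b^c\cdot b^{2+o(1)}$.
\end{proof}

\end{document}
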